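\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How many shouts does a continuous double auction need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Repeated single-item auctions with a continuum of traders}

\begin{document}
\maketitle

\begin{abstract}
Ruijgrok's single-item continuous double auction is repeated in a market with a continuum of forward-looking traders who do not discount. There are $n$ rounds. In each round every remaining trader makes one bid or ask, chosen without seeing the standing quotes. These are cleared after each transaction, and successful traders leave. For every market with gains from trade and valuations in $[0,1]$, there is a Bayesian Nash equilibrium in which bids and asks overlap in every round. Every such equilibrium loses at most a fraction $2^{-n}$ of the competitive surplus. Its absolute loss is at most $3^{-n+o(n)}$, uniformly over markets, and the base $3$ is sharp. If supply and demand cross at an interior point with finite nonzero slopes, the loss of every such equilibrium is $9^{-n+o(n)}$, and no strategy profile has a better exponent. Traders who are told the competitive price and quote it need asymptotically twice as many rounds. (JEL C73, D44, D61)
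\end{abstract}
KEYWORDS: Continuous double auction; competitive equilibrium; rate of convergence; allocative efficiency; Bayesian Nash equilibrium.

\section{Introduction}
Since the experiments of Smith (1962), the continuous double auction (CDA) has been known to bring traders close to the competitive outcome. It does so by means of public bids and asks, also called quotes or shouts. This paper asks how many shouts per trader are needed when the traders behave strategically.

We pose the question in the game of Ruijgrok (2012). Randomly selected traders announce quotes that they have fixed in advance, until a bid and an ask cross and one unit is sold. Ruijgrok derives the payoffs and calculates a Bayesian Nash equilibrium (BNE) for linear supply and demand. He finds that it yields the same expected total profit as when everybody who can afford to quotes the competitive price. That comparison is per transaction, and takes no account of the shouts spent on reaching the transaction. He ends by proposing a game with several rounds, which successful traders leave, as a route to a strategic foundation for competitive equilibrium.

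We study such a game, with a continuum of traders, valuations in $[0,1]$, no discounting and a budget of $n$ shouts per trader. We keep Ruijgrok's assumption that the lowest ask is below the highest bid, and impose it in every round. This excludes the equilibria in which nobody makes a serious offer. There are three results.

First, whenever there are gains from trade, such an equilibrium exists in mixed strategies (Theorem~\ref{thm:exist}). Second, each such equilibrium loses at most a fraction $2^{-n}$ of the gains from trade, and the largest absolute loss over all markets and equilibria is $3^{-n+o(n)}$ (Theorem~\ref{thm:gen}). No smoothness is assumed of the valuations or the strategies. Third, if supply and demand cross at an interior point with finite nonzero slopes, the loss is $9^{-n+o(n)}$. In that case all but a mass $3^{-n+o(n)}$ of the transactions take place within $3^{-n+o(n)}$ of the competitive price (Theorem~\ref{thm:reg}). A planner who dictated all quotes could not improve on the base $9$, whereas quoting the competitive price gives only the base $3$.

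The rule that all quotes are cleared after a transaction is also used in the zero-intelligence simulations of Gode and Sunder (1993). LiCalzi, Milone and Pellizzari (2008) examine its effect on efficiency. For strategic traders, Wilson (1987) proposes equilibrium strategies for a richer CDA and checks necessary conditions for them. The closest convergence theorems concern other institutions. Satterthwaite and Shneyerov (2007, 2008) prove that steady states of matching and bargaining markets with private valuations become competitive as the time between meetings vanishes. Shneyerov and Wong (2010) obtain a rate, linear in that time. The friction in these papers is a cost of delay, while ours is a deadline, so the rates are not directly comparable. Du and Zhu (2013) find exponential convergence of allocations in a particular equilibrium of a sequence of uniform-price auctions, with a divisible good and linear marginal values. We know of no earlier rate in the number of shouts for the equilibria of a CDA.

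We do not solve for the equilibrium. The proof follows the gap between the reservation prices of the keenest buyer and the keenest seller, backwards in time. In each round this gap shrinks by a factor of at least $2$. Two monotone quantities then force the average factor up to at least $3-o(1)$.

Section 2 defines the game and Section 3 collects the facts about one round. Section 4 gives the first properties of equilibria. Sections 5 and 6 determine the rates for arbitrary and for regular markets. Section 7 makes the comparison with competitive behaviour and Section 8 concludes. Two longer proofs are in the appendices.

\section{The model}
Each buyer wants one unit and each seller owns one. The valuations, or \emph{types}, $M$ of the buyers and $m$ of the sellers are distributed according to commonly known Borel measures $\mu$ and $\sigma$ on $[0,1]$, each of mass at most one. Let $D(q)$ be the buyers' types arranged in decreasing order and $S(q)$ the sellers' types in increasing order. Let $q^*$ be the length of the interval on which $D>S$. The maximal gains from trade are
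\begin{align}\label{W}
W=\int_0^{q^*}(D(q)-S(q))\dd q=\min_p\Big[\int (M-p)_+\dd\mu+\int (p-m)_+\dd\sigma\Big].
\end{align}
A minimizer $p^*$ is a competitive price. We assume throughout that $W>0$.

A \emph{session} has $n$ rounds. At the start of a round, each remaining trader chooses a quote in $[0,1]$, possibly at random. The traders are then called once each, in random order. The highest bid and the lowest ask made so far are the standing quotes, with ties going to the earlier one. When a new quote meets or crosses the standing quote of the other side, the two traders trade at the standing quote and leave. The newcomer is the price-taker and the other the price-maker. All quotes are then cancelled, and the next auction begins with the next trader called. A transaction at price $p$ pays $M-p$ and $p-m$. A trader who has not traded after round $n$ receives zero.

In the continuum, the payoffs of a round are defined as follows. Let $\alpha$ and $\beta$ be the measures of the asks and bids chosen. In one auction, quotes arrive as Poisson processes with intensities $\alpha$ and $\beta$, so that one unit of time corresponds to calling the whole population once. Let $\tau$ be the time of the transaction. The mass of transactions in the round is $\lambda=1/\E\tau$, or zero if no quotes can cross. An individual is called at a random point of a long sequence of independent auctions. Accordingly, a bid $x$ trades with probability
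\begin{align}\label{defQ}
Q_b(x)=\lambda\int_0^\infty \Pr(\tau>t\text{, and a bid $x$ added at time $t$ trades})\dd t .
\end{align}
Weighting the same event by $M$ minus the price defines the expected profit $\pi_b(x,M)$. The sellers' functions $Q_a(x)$ and $\pi_a(x,m)$ are defined likewise. These are Ruijgrok's payoffs multiplied by $\lambda$, a factor that no individual can influence. For $n=1$ we therefore have his game.

Mecke's formula says that the expected sum of a function over the points of a Poisson process equals the integral, against the intensity, of its expected value at an added point (Last and Penrose 2017, Theorem 4.1). So the integral of $Q_b$ over a group of buyers is $\lambda$ times the probability that the successful buyer of an auction belongs to that group. In the same way, each side trades a total mass $\lambda$, and total payments equal total receipts. We refer to these last facts as \emph{balance}. Of the buyers who bid $x$, a fraction $1-Q_b(x)$ go on to the next round, and similarly for sellers.

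For round $r$ put
\[
u_r(M)=\sup_x\pi_b(x,M),\qquad v_r(m)=\sup_x\pi_a(x,m).
\]
Define the \emph{reservation prices} of types $M$ and $m$ by $M_n=M$, $m_n=m$ and
\begin{align}\label{res}
M_{r-1}=M_r-u_r(M_r),\qquad m_{r-1}=m_r+v_r(m_r).
\end{align}
By backward induction, $M-M_r$ is the most that a buyer can expect from the rounds after $r$, and a bid $x$ in round $r$ is worth $M-M_r+\pi_b(x,M_r)$ to him. The function $u_r$ is nondecreasing, $v_r$ is nonincreasing, and both are $1$-Lipschitz. Also $0\le u_r(M)\le M$ and $0\le v_r(m)\le 1-m$. Hence reservation prices lie in $[0,1]$ and are nondecreasing in the type.

Let $a_-$ be the minimum of the support of $\alpha$, and $b_+$ the maximum of the support of $\beta$. In this paper a \emph{BNE} is a strategy profile such that, in every round $r$,
\begin{enumerate}
\item almost every trader present chooses a quote that maximizes $\pi_b(\cdot,M_r)$ or $\pi_a(\cdot,m_r)$, and
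\item $a_-<b_+$.
\end{enumerate}
The \emph{loss} $L\geq0$ of any strategy profile is $W$ minus the total profit made in the session.

\section{Expected payoffs}
This section concerns one round with $a_-<b_+$. Equilibrium is not assumed, and we drop the index $r$. Write
\[
A(x)=\alpha[0,x],\qquad B(x)=\beta[x,1],\qquad R=A+B,\qquad T=A/R .
\]
Our $B$ is Ruijgrok's $B_c$. In this notation, his payoff formulas read
\begin{align}
Q_b(x)&=J(x)+\frac{\lambda A(x)}{R(x)\,(A(x)+B(x+))},\qquad
J(x)=\int_{[0,x]}\frac{\lambda\dd\alpha(y)}{R(y)\,(A(y-)+B(y))},\label{Q}\\
\pi_b(x,M)&=Q_b(x)(M-x)+\int_0^xJ(y)\dd y .\label{pi}
\end{align}
Indeed, a quote $y$ becomes a standing quote if it precedes all asks $\le y$ and all bids $\ge y$. The expected time available for this is $1/R(y)$. An ask $y$ then stands for an expected time $1/(A(y-)+B(y))$. This gives $J(x)$, the probability of trading as price-taker, and the saving $\int_0^xJ$ from doing so. A standing bid $x$ is hit before it is beaten with probability $A(x)/(A(x)+B(x+))$, which gives the other term. The function $Q_b$ is nondecreasing, since a higher added bid trades whenever a lower one would. Every statement about buyers has a mirror image for sellers, under $x\mapsto1-x$.

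\begin{lem}\label{lem:round}
\begin{enumerate}
\item $\frac23\min(A(x),B(x))\le\lambda\le R(x)$ for all $x$.
\item $Q_a(x)+Q_b(x)=1$ if $x$ is not an atom of $\alpha$ or $\beta$.
\item For all $M,m\in[0,1]$,
\begin{align}\label{pair}
M-m-u(M)-v(m)\le 2\sqrt{u(M)v(m)} .
\end{align}
In particular, the left-hand side is at most $\frac12(M-m)_+$.
\end{enumerate}
\end{lem}
\begin{proof}
1. The auction cannot end before an ask $\le x$ or a bid $\ge x$ arrives, and it has ended once both have arrived. The maximum of two independent exponential variables of rate $q$ has mean $3/(2q)$.

2. Fix the arrivals and a time $t<\tau$. Compare adding a bid $x$ at time $t$ with adding an ask $x$ instead. If the standing ask is below $x$, the added bid trades and the added ask does not. If the standing bid is above $x$, the reverse holds. Otherwise, consider the first later quote that is an ask below $x$ or a bid above $x$. If it is an ask, it hits the added bid but displaces the added ask. If it is a bid, it does the opposite. So exactly one of the two trades, and (\ref{defQ}) gives $Q_a+Q_b=\lambda\E\tau=1$.

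3. We may assume $M>m$. For $m<x<M$ we have $u(M)\ge Q_b(x)(M-x)$ and $v(m)\ge Q_a(x)(x-m)$. By part 2, and by continuity at the atoms,
\[
\frac{u(M)}{M-x}+\frac{v(m)}{x-m}\ge1 .
\]
The infimum of the left-hand side is $(\sqrt{u(M)}+\sqrt{v(m)})^2/(M-m)$, which proves (\ref{pair}). The last claim follows from $2\sqrt{uv}\le u+v$.
\end{proof}

Part 3 is in the spirit of the deviation arguments for one-sided auctions in Syrgkanis and Tardos (2013).

Call a bid \emph{active} if it is above $a_-$, and an ask active if it is below $b_+$. Suppose that the active quotes have no atoms. Then the inactive quotes trade with probability zero, and $A$ and $B$ are continuous on $(a_-,b_+)$. We extend them continuously to the end points. On $[a_-,b_+]$ both $T$ and $Q_b$ rise continuously from $0$ to $1$. Differentiating (\ref{Q}) and (\ref{pi}) in the sense of measures gives
\begin{equation}\label{diff}
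\begin{gathered}
{\rm d}T=\frac{B\dd A+A\,|{\rm d}B|}{R^2},\qquad {\rm d}Q_b=\frac{2\lambda}{R}\dd T,\\
{\rm d}\pi_b=\frac\lambda R\big(2(M-x)\dd T-T\dd x\big),\qquad
{\rm d}\pi_a=\frac\lambda R\big((1-T)\dd x-2(x-m)\dd T\big).
\end{gathered}
\end{equation}
Consequently
\begin{align}\label{QT}
Q_b\le 2T,\qquad (1-T)^2\le 1-Q_b\le 2(1-T).
\end{align}
The upper bounds use $\lambda\le R$. For the lower bound, note that ${\rm d}Q_b$ has the nondecreasing density $\lambda/B$ with respect to the probability measure $2(1-T)\dd T$.

\section{Bayesian Nash equilibria}
\begin{thm}\label{thm:exist}
For every market with $W>0$ and every $n\ge1$, the session has a BNE.
\end{thm}
\noindent The proof is in Appendix \ref{app:exist}. We make no claim of uniqueness. The results below hold for every BNE.

\begin{lem}\label{lem:ties}
In each round of a BNE, almost every active buyer bids strictly less than his reservation price, and almost every active seller asks strictly more than hers. The active quotes have no atoms.
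\end{lem}
\begin{proof}
Let $x>a_-$ be an optimal bid for the reservation price $M$. By (\ref{Q}), $Q_b(x-)>J(x-)$. If $M\le x$, then for small $\eps>0$ formula (\ref{pi}) gives
\[
\pi_b(x-\eps,M)-\pi_b(x,M)\ge\eps\,\big(Q_b(x-\eps)-J(x-)\big)>0 .
\]
So $M>x$. Then $Q_b(x+)=Q_b(x)$, since otherwise a slightly higher bid would be better. By (\ref{Q}), this means that $B(x+)=B(x)$.
\end{proof}

Let $d_r$ be the reservation price of a buyer of type $1$, and $s_r$ that of a seller of type $0$. These types need not occur in the market. Define the \emph{gap}
\[
\Gamma_r=d_r-s_r,\qquad \Gamma_n=1 .
\]
All traders have $M_r\le d_r$ or $m_r\ge s_r$. By Lemma \ref{lem:ties}, $s_r\le a_-<b_+\le d_r$ in round $r$. So the prices of that round lie in $[s_r,d_r]$, and $u_r(d_r),v_r(s_r)\le\Gamma_r$. The intervals $[s_r,d_r]$ increase with $r$.

By (\ref{res}) and Lemma \ref{lem:round}, any two types satisfy $M_{r-1}-m_{r-1}\le\frac12(M_r-m_r)_+$. In particular
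\begin{align}\label{half}
\Gamma_{r-1}\le\tfrac12\Gamma_r .
\end{align}
The equilibrium profits are $M-M_0\ge0$ and $m_0-m\ge0$. Pair the buyer $D(q)$ with the seller $S(q)$ for $q<q^*$, and ignore the profits of all others. This shows that $L$ is at most the integral of $M_0-m_0$ over these pairs. Hence
\begin{align}\label{loss}
L\le 2^{-n}W\qquad\text{and}\qquad L\le q^*\Gamma_0 .
\end{align}

The factor $\frac12$ in (\ref{half}) cannot be replaced by $\frac13$. Take $n=1$, and index each side by a uniform $t\in[0,1]$, with types
\[
M(t)=\min\Big(1,\frac1{8(1-t)^3}\Big),\qquad m(t)=\max\Big(0,1-\frac1{8t^3}\Big).
\]
Let both traders with index $t$ quote $1/(8(1-t)^2)$ if $t\le\frac12$, and $1-1/(8t^2)$ otherwise. Then $R=1$, $T=t$ and $\lambda=\frac12$. Formula (\ref{diff}) becomes ${\rm d}\pi_b=(M-M(t))\dd t$ and ${\rm d}\pi_a=(m-m(t))\dd t$. So this is a BNE, with $u(1)=v(0)=\frac5{16}$ and $\Gamma_0=\frac38$. The next section shows that such a ratio cannot be sustained over a long session.

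\section{The rate of convergence for arbitrary supply and demand}
\begin{thm}\label{thm:gen}
For every market with types in $[0,1]$ and $W>0$, every BNE of the session with $n$ rounds satisfies
\[
L\le 2^{-n}W\qquad\text{and}\qquad L\le 4\,e^{110\,n^{3/4}}\,3^{-n}.
\]
In the market with a unit mass of buyers of type $1$ and a unit mass of sellers of type $0$, every strategy profile has $L\ge3^{-n}$.
\end{thm}

In view of (\ref{loss}), the upper bounds follow from the estimate
\begin{align}\label{main}
\Gamma_0\le 4\,e^{110\,k^{3/4}}\,3^{-k}\,\Gamma_k\qquad(1\le k\le n).
\end{align}
To prove it we fix a BNE, and we may assume that $\Gamma_0>0$.

\subsection{Two monotone quantities}
For $1\le r\le n+1$, consider the traders who remain after $r-1$ rounds. Let $\Omega_r$ be their maximal gains from trade (\ref{W}), calculated with the valuations $M_{r-1}$ and $m_{r-1}$. For $r\le n$, let $N_r$ be the larger of two masses: that of the remaining buyers with $M_r\ge s_r$, and that of the remaining sellers with $m_r\le d_r$. These two groups contain the active traders of round $r$. With $\lambda_r$ the mass of transactions in that round, put
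\[
K_r=N_r\Gamma_{r-1},\qquad \Delta_r=1-\frac{\Gamma_{r-1}}{\Gamma_r}-\frac{\lambda_r}{N_r}.
\]

\begin{lem}\label{lem:mono}
For $1\le r\le n$:
\begin{enumerate}
\item $\Omega_{r+1}\le\Omega_r$.
\item $0\le\Delta_r\le1$, and $K_{r+1}\ge(1+\Delta_r)K_r$ if $r<n$.
\item $\lambda_r\Gamma_{r-1}^2/(16\,\Gamma_r)\le\Omega_r\le K_r$.
\end{enumerate}
\end{lem}
\begin{proof}
1. Consider a buyer who trades in round $r$ with probability $Q$ and has expected payment $\phi$. Then $QM_r-\phi=u_r(M_r)\ge0$, so $M_{r-1}=(1-Q)M_r+\phi$. For every $p$,
\[
(M_{r-1}-p)_+\ge(1-Q)(M_r-p)_++\phi-Qp .
\]
Indeed, the right-hand side equals $M_{r-1}-p$ if $M_r\ge p$, and is at most zero otherwise. Likewise, a seller with expected receipt $\phi$ has
\[
(p-m_{r-1})_+\ge(1-Q)(p-m_r)_++Qp-\phi .
\]
Integrate over the traders present. The terms $\phi$ and $Qp$ cancel by balance. Now minimize over $p$.

2. By balance,
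\begin{align}\label{mimic}
\int\pi_b(x,d_r)\dd\beta+\int\pi_a(x,s_r)\dd\alpha=\lambda_r\Gamma_r .
\end{align}
Only active quotes contribute, so the left-hand side is at most $N_r(u_r(d_r)+v_r(s_r))=N_r(\Gamma_r-\Gamma_{r-1})$. Thus $\Delta_r\ge0$, and $\Delta_r\le1$ is clear. A member of one of the two groups who does not trade is in the corresponding group in the next round. Therefore
\[
K_{r+1}\ge(N_r-\lambda_r)\Gamma_r=N_r(\Gamma_{r-1}+\Delta_r\Gamma_r)\ge(1+\Delta_r)K_r .
\]

3. For the upper bound take $p=s_{r-1}$ in (\ref{W}). The sellers contribute nothing. A buyer contributes at most $\Gamma_{r-1}$, and only if $M_r\ge M_{r-1}>s_{r-1}\ge s_r$.

For the lower bound put $\eps=\Gamma_{r-1}/(4\Gamma_r)$ and choose $x$ with $Q_b(x)=1-\eps$. By (\ref{QT}) and $R\ge\lambda_r$, we have $B(x)\ge\lambda_r\eps/2$. Type $1$ can copy any buyer who bids $x$ or more, so such a buyer has $u_r(d_r)\ge u_r(M_r)+(1-\eps)(d_r-M_r)$. This means that
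\[
d_{r-1}-M_{r-1}\le\eps(d_r-M_r)\le\tfrac14\Gamma_{r-1}.
\]
Similarly, a mass of at least $\lambda_r\eps/2$ of sellers have $m_{r-1}-s_{r-1}\le\frac14\Gamma_{r-1}$. Matching these traders gives $\Omega_r\ge\lambda_r\eps\,\Gamma_{r-1}/4$.
\end{proof}

The ratio $K_r/\Omega_r$ is therefore at least $1$ and nondecreasing. While it stays below a fixed bound, the $\Delta_r$ have a bounded sum. Those rounds are covered by the next lemma, which is proved in Appendix \ref{app:stab}.

\begin{lem}\label{lem:stab}
$\Gamma_{r-1}/\Gamma_r\le\frac13+15\,\Delta_r^{1/4}$.
\end{lem}

Once the ratio is large, one side of the market contains a crowd of traders who seldom trade. The other side can exploit this crowd, with the following effect on the gap.

\begin{lem}\label{lem:crowd}
If $K_r>3^{21}\Omega_r$ and $r+2\le n$, then $\Gamma_{r-1}\le3^{-3}\Gamma_{r+2}$.
\end{lem}
\begin{proof}
Write $\Gamma=\Gamma_{r+2}$ and suppose that $\Gamma<27\,\Gamma_{r-1}$. For $j=r,r+1,r+2$, Lemma \ref{lem:mono} gives
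\[
\lambda_j\le\frac{16\,\Omega_j\Gamma_j}{\Gamma_{j-1}^2}\le\frac{432\,\Omega_r}{\Gamma_{r-1}}\le\tfrac12\,3^{-14}N_r .
\]
By symmetry we may assume that the buyers with $M_r\ge s_r$ have mass $N_r$. At least half of them are still present in round $r+2$, and each has $u_{r+2}(M_{r+2})\ge u_{r+2}(s_r)$. The integral of $u_{r+2}(M_{r+2})$ over all buyers present is at most $\lambda_{r+2}\Gamma$. Hence $u_{r+2}(s_r)\le3^{-14}\Gamma$.

Apply (\ref{pair}) in round $r+2$ to $M=s_r$ and $m=s_{r+2}$. Since $v_{r+2}(s_{r+2})=s_{r+1}-s_{r+2}\le\Gamma$, we find
\[
v_{r+1}(s_{r+1})=s_r-s_{r+1}\le(3^{-14}+2\cdot3^{-7})\Gamma\le3^{-6}\Gamma .
\]
Now apply (\ref{pair}) in round $r+1$ to $d_{r+1}$ and $s_{r+1}$. It gives $\Gamma_r\le2\cdot3^{-3}\Gamma$. By (\ref{half}), $\Gamma_{r-1}\le3^{-3}\Gamma$, contrary to our supposition.
\end{proof}

\begin{proof}[Proof of (\ref{main})]
The rounds $r\le k$ with $K_r\le3^{21}\Omega_r$ form an initial segment $1,\dots,j$, which may be empty. If $j\ge1$, then
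\[
\prod_{r<j}(1+\Delta_r)\le\frac{K_j}{K_1}\le\frac{3^{21}\Omega_j}{\Omega_1}\le3^{21}.
\]
As $1+\Delta\ge2^\Delta$ on $[0,1]$, we get $\sum_{r<j}\Delta_r\le34$. Lemma \ref{lem:stab} and H\"older's inequality yield
\[
\frac{\Gamma_0}{\Gamma_{j-1}}\le3^{-(j-1)}\exp\Big(45\sum_{r<j}\Delta_r^{1/4}\Big)\le3^{-(j-1)}e^{110\,k^{3/4}} .
\]
Divide the rounds $j+1,\dots,k$ into consecutive triples and apply Lemma \ref{lem:crowd} to each. Round $j$ and at most two others are left over. For these we use (\ref{half}), at the cost of a factor at most $(3/2)^3<4$.
\end{proof}

\subsection{A bound for all strategy profiles}
The next lemma assumes neither equilibrium nor $a_-<b_+$.

\begin{lem}\label{lem:speed}
In any round, take a group of buyers and a group of sellers, each of mass at most $N$. Let $\xi$ be the mass of the traders outside these groups who trade. Then $\lambda\le\frac23(N+\xi)$.
\end{lem}
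\begin{proof}
We may assume $\lambda>0$ and $N>0$. Enlarge both groups to mass $N$ with fictitious members, who stay silent when called. Let $\tau_a$ and $\tau_b$ be the first arrival times from the two groups. Then
\[
\max(\tau_a,\tau_b)\le\tau+(\tau_a-\tau)_++(\tau_b-\tau)_+ .
\]
Take expectations and use the strong Markov property at $\tau$:
\[
\frac3{2N}\le\frac1\lambda+\frac{\Pr(\tau_a>\tau)+\Pr(\tau_b>\tau)}N .
\]
If $\tau_b>\tau$, the successful buyer is an outsider, and similarly for the seller. So the two probabilities add up to at most $\xi/\lambda$.
\end{proof}

Fix two groups at the start of the session. Let $G_r$ be the larger of their remaining masses after $r-1$ rounds, and $\xi_r$ the mass of outsiders who trade in round $r$. By the lemma, $G_{r+1}\ge G_r-\lambda_r\ge\frac13G_r-\xi_r$. Hence
\begin{align}\label{speed}
3^{-(n+1-r)}G_r\le G_{n+1}+\sum_{j=1}^n\xi_j .
\end{align}
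For the last market of Theorem \ref{thm:gen}, let the groups be all buyers and all sellers. Then $L=G_{n+1}\ge3^{-n}$. This completes the proof of Theorem \ref{thm:gen}.

\section{Special case: regular supply and demand}
Call a market \emph{regular of order} $\theta>0$ if it has a competitive price $p^*\in(0,1)$ with the following property. There are $c_1,c_2>0$ such that, for all small $\eps>0$, both $\mu$ and $\sigma$ give mass between $c_1\eps^\theta$ and $c_2\eps^\theta$ to each of $[p^*-\eps,p^*]$ and $[p^*,p^*+\eps]$. If $S$ and $D$ cross at an interior point where they have finite nonzero derivatives, the order is $1$. This includes linear supply and demand functions with an interior crossing.

\begin{thm}\label{thm:reg}
Let the market be regular of order $\theta$. There are constants $c,C>0$, depending only on the market, such that the following hold for all $n\geq1$, with $E_n=\exp(Cn^{3/4})$.
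\begin{enumerate}
\item Every strategy profile has $L\ge c\,3^{-(1+1/\theta)n}$.
\item Every BNE has $L\le E_n\,3^{-(1+1/\theta)n}$.
\item In every BNE, the transactions at a distance greater than $E_n3^{-n/\theta}$ from $p^*$ have mass at most $E_n3^{-n}$.
\end{enumerate}
In particular, if $\theta=1$, then $L=9^{-n+O(n^{3/4})}$ in every BNE.
\end{thm}
\begin{proof}
The constants $c$ and $C$ may change from line to line. Call a trader \emph{misallocated} if he would gain from trading at $p^*$ but never trades, or would lose from trading at $p^*$ but does trade. By (\ref{W}) and balance, $L$ is the integral, over the misallocated traders, of the distance between their type and $p^*$.

1. For small $\eps$, take as groups the buyers with $M\ge p^*-\eps$ and the sellers with $m\le p^*+\eps$. Outsiders who trade are misallocated and farther than $\eps$ from $p^*$. The same holds for group members who never trade, except those within $\eps$ of $p^*$. So (\ref{speed}) gives
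\begin{align}\label{groups}
3^{-(n+1-r)}G_r\le G_{n+1}+\sum_j\xi_j\le2c_2\eps^\theta+L/\eps .
\end{align}
Take $r=1$, use $G_1\ge q^*$, and let $\eps^\theta$ be a sufficiently small multiple of $3^{-n}$.

2. We first show that a trader of type $p^*$ can earn very little. The buyers' optimal profit $V(M)=M-M_0$ is a supremum of affine functions of $M$, one for each sequence of bids, whose slopes are the probabilities of trading. So $V$ is convex, $V(0)=0$, and almost every buyer's probability of trading is a subgradient of $V$ at his type. For small $\eps$ it follows that
\[
L\ge V'(p^*-\eps)\int_{(p^*-\eps,\,p^*]}(p^*-M)\dd\mu\ge c\,\eps^{1+\theta}\,V'(p^*-\eps),
\]
where $V'$ is the right derivative. Since $V'$ is monotone, $V'(p^*-\eps)\le\min(1,CL\eps^{-1-\theta})$ for all $0<\eps\le p^*$. Integration gives
\[
V(p^*)\le\eta,\qquad\text{where }\ \eta=CL^{1/(1+\theta)} .
\]
The same bound holds for a seller of type $p^*$. Her reservation prices thus satisfy $m_{r-1}\le p^*+\eta$ and $v_r(m_r)\le\eta$ in every round. Apply (\ref{pair}) to $d_r$ and this $m_r$, and then argue symmetrically. The result is
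\begin{align}\label{window}
d_{r-1}\le p^*+\eta+2\sqrt{\eta\Gamma_r},\qquad s_{r-1}\ge p^*-\eta-2\sqrt{\eta\Gamma_r}.
\end{align}
So $z_r=\max(1,\Gamma_r/\eta)$ satisfies $z_{r-1}\le6\sqrt{z_r}$, and therefore $z_{n-k}\le36\,z_n^{2^{-k}}$. By part 1, $z_n\le e^{Cn}$.

We may assume that $n$ is large. With $k=\lceil\log_2n\rceil$ we obtain $\Gamma_{n-k}\le C\eta$. Now apply (\ref{main}) to the first $n-k$ rounds:
\[
L\le\Gamma_0\le4\,e^{110\,n^{3/4}}3^{-(n-k)}\,\Gamma_{n-k}\le e^{Cn^{3/4}}\,3^{-n}\,L^{1/(1+\theta)} .
\]
Solving for $L$ proves part 2.

3. The prices of all rounds before $n-k$ lie in $[s_{n-k-1},d_{n-k-1}]$. By (\ref{window}) and part 2, they are within $C\eta\le E_n3^{-n/\theta}$ of $p^*$. The remaining transactions have mass at most $G_{n-k}+\sum_j\xi_j$. Take $\eps=3^{-n/\theta}$ in (\ref{groups}) and use part 2 again. Since $3^k$ is bounded by a power of $n$, this mass is at most $E_n3^{-n}$.
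\end{proof}

\section{Comparison of the BNE and competitive behaviour}
Consider a regular market in which the traders use Ruijgrok's one-price strategy at $p^*$ in every round. Buyers with $M\ge p^*$ and sellers with $m\le p^*$ quote $p^*$, and the others quote their types. An auction ends as soon as one buyer and one seller quoting $p^*$ have been called. If a mass $q$ of each remains, then $\E\tau=3/(2q)$. Each of them therefore trades with probability $\frac23$, whatever his type, and
\[
L=3^{-n}W .
\]
Together with Theorems \ref{thm:exist}--\ref{thm:reg}, this gives the number of rounds needed to bring the loss below $\eps$. The entries below are exact up to a factor $1+o(1)$ as $\eps\to0$.
\begin{center}
\begin{tabular}{lll}
\hline
Market & Behaviour & Rounds\\
\hline
worst case & BNE & $\log_3(1/\eps)$\\
regular of order 1 & one-price strategy at $p^*$ & $\log_3(1/\eps)$\\
regular of order 1 & any BNE & $\frac12\log_3(1/\eps)$\\
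regular of order 1 & best strategy profile & $\frac12\log_3(1/\eps)$\\
\hline
\end{tabular}
\end{center}
The difference has a simple interpretation. With a single price, a fraction $3^{-n}$ of the intramarginal traders is left over, and they are a random sample. In a BNE, traders with more to gain quote more aggressively and are more likely to leave early. The traders who end up misallocated are then mostly those who were nearly indifferent at $p^*$.

\section{Conclusion}
In a session of single-item auctions with a continuum of patient traders, every equilibrium with overlapping quotes approaches the competitive surplus exponentially fast in the number of shouts per trader. The base is $3$ in the worst case and $3^{1+1/\theta}$ in a regular market of order $\theta$. In both cases, strategic behaviour costs nothing in the exponent.

The error term $O(n^{3/4})$ is probably not optimal, and its constant is large. For sessions of realistic length, the useful guarantee is $L\le2^{-n}W$. We have not treated finite populations, discounting, or traders who see the standing quotes before choosing their own.

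\appendix
\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}
The idea is that, if $\Delta_r$ is small, almost all quotes are nearly optimal for the two extreme types. This forces almost all bids to lie above almost all asks, so that about two thirds of the traders trade.

Drop the index from $\lambda_r$ and $\Delta_r$. If $\Delta^{1/4}\ge1/90$, the claim follows from (\ref{half}). Otherwise fix $h$ with $\sqrt\Delta<h<1/8100$. Rescale prices so that $s_r=0$ and $d_r=1$, and masses so that $N_r=1$. Formula (\ref{diff}) and Lemma \ref{lem:round} are unaffected. On $[a_-,b_+]$ we now have $A,B\le1$. By (\ref{half}), $\lambda\ge\frac12-\Delta\ge\frac14$.

Define the regrets
\[
\rho_b(x)=u(1)-\pi_b(x,1),\qquad\rho_a(x)=v(0)-\pi_a(x,0).
\]
They are continuous on $[a_-,b_+]$, with values in $[0,1]$. Bring the active buyers up to mass one by adding silent buyers with regret $\rho_b(a_-)=u(1)$. Do the same for the sellers, with regret $\rho_a(b_+)=v(0)$. By (\ref{mimic}), the total regret of these two populations is $u(1)+v(0)-\lambda=\Delta$.

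Choose $x_*$ with $T(x_*)=\frac12$. By symmetry we may assume $x_*\le\frac12$. Put $H=A\rho_a+B\rho_b\ge0$. From (\ref{diff}),
\[
{\rm d}H=-2\lambda(1-x-T)\dd T+\rho_a\dd A-\rho_b\,|{\rm d}B| .
\]
Integrate from $x\le x_*$ to $x_*$, where $1-x-T\ge\frac12-T$. This gives
\[
H(x)\ge\lambda\big(\tfrac12-T(x)\big)^2-\Delta .
\]
Choose $x_1<x_*$ with $T(x_1)=\frac12-\sqrt{28h}$. Then $H\ge7h-h^2\ge6h$ on $[a_-,x_1]$.

We claim that $z=B\rho_b$ is at least $2h$ on this interval. Since $A(a_-)=0$, we have $z(a_-)=H(a_-)\ge6h$. If the claim fails, there is a subinterval $I$ on which $z$ goes from $4h$ to $2h$ while staying between these values. On $I$ we have $\rho_b\ge z\ge2h$ and $\rho_a\ge H-z\ge2h$. The bids and asks in $I$ thus have total mass at most $\Delta/(2h)<h/2$. On the other hand, by (\ref{diff}) and $\lambda\le R$,
\[
-{\rm d}z=\rho_b\,|{\rm d}B|+B\dd\pi_b\le|{\rm d}B|+2\lambda\dd T\le3\,({\rm d}A+|{\rm d}B|).
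\]
Integration over $I$ gives $2h\le3h/2$, a contradiction.

So the silent buyers, and those who bid below $x_1$, all have regret at least $2h$. Their mass $1-B(x_1)$ is then at most $h/2$. Therefore
\[
B(x_1)\ge A(x_1)=B(x_1)\,\frac{T(x_1)}{1-T(x_1)}\ge\Big(1-\frac h2\Big)\big(1-4\sqrt{28h}\big)\ge1-22\sqrt h .
\]
Lemma \ref{lem:round}.1 gives $\lambda\ge\frac23-15\sqrt h$, so $\Gamma_{r-1}/\Gamma_r=1-\lambda-\Delta\le\frac13+15\sqrt h$. Finally let $h\downarrow\sqrt\Delta$. \qed

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}
We perturb the game, pass to a limit, and show that the limit has trade and no ties. Jackson and Swinkels (2005) follow this general plan for sealed-bid auctions. All arguments are written for buyers and apply equally to sellers.

\paragraph{Step 1: approximate equilibria.}
Fix $0<\delta<\frac12$. Restrict the buyers to strategies given by a conditional density $f(x_1,\dots,x_n\mid M)$ of their $n$ bids, with $\delta\le f\le\delta^{-n}$. These form a convex set, which is compact and metrizable in the weak topology of $L^2(\mu\otimes{\rm d}x)$. Restrict the sellers in the same way.

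The bid measure of round $r$ is the $x_r$-marginal of $\prod_{j<r}(1-Q_{b,j}(x_j))\,f\dd\mu\dd x$, where $Q_{b,j}$ refers to round $j$. By induction and (\ref{QT}), the quotes of every round are atomless and have support $[0,1]$. Also by induction, weak convergence of strategies implies uniform convergence of $A$, $B$, $Q_a$, $Q_b$, $\pi_a$ and $\pi_b$ in each round. Here we use (\ref{Q}) and (\ref{pi}), with $\lambda$ determined by $Q_b(1)=1$.

The aggregate payoff of a strategy against a given profile is thus linear in that strategy and jointly continuous. The theorem of Fan (1952) and Glicksberg (1952) states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, if it has a closed graph and nonempty convex values. So there is a profile at which each side's strategy is a best restricted reply.

The restriction costs little. By (\ref{pi}), a buyer with reservation price $M$ has an optimal bid $y\le M$. Every bid in $[y,y+\delta]$, or in $[1-\delta,1]$ if $y>1-\delta$, is within $3\delta$ of optimal. Let him randomize uniformly over the product of these $n$ intervals with probability $1-\delta$, and over $[0,1]^n$ otherwise. Payoffs are $1$-Lipschitz in the type, so we may use one such choice for each interval of types of length $\delta$. This is an allowed strategy, and it falls short of the unrestricted optimum by $O(n\delta)$. The shortfall at the fixed point is no larger. By telescoping (\ref{res}), that shortfall is the sum over $r$ of the integral of
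\[
u_r(M_r)-\pi_b(x_r,M_r)\ge0
\]
over the buyers present in round $r$. Each of these integrals therefore tends to zero with $\delta$.

\paragraph{Step 2: the limit.}
In each round, record the joint distribution of the type $M$, the bid $x$ and the probability of trading $\kappa=Q_b(x)$. Along a subsequence $\delta\to0$, these distributions converge weakly and $\lambda$ converges. We may also assume that the monotone functions $Q_b$ and $J$ converge pointwise, and the Lipschitz functions $u_r$ uniformly. We keep the same symbols for the limits, and define $\pi_b$ by (\ref{pi}). The objects $A$, $B$, $a_-$ and $b_+$ are those of the limiting quotes. We do not yet know that (\ref{Q}) holds in the limit.

The following facts do pass to the limit. A fraction $1-\kappa$ of the buyers go on to the next round. Balance and (\ref{pair}) hold. Almost every buyer has $Q_b(x-)\le\kappa\le Q_b(x+)$, with the conventions $Q_b(0-)=0$ and $Q_b(1+)=1$, and
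\begin{align}\label{limopt}
\kappa\ge\kappa(M_r-x)+\int_0^xJ(y)\dd y=u_r(M_r)\ge\pi_b(x',M_r)\qquad\text{for all }x' .
\end{align}
In particular, the proof of Lemma \ref{lem:mono}.1 applies to the limit.

Before the limit, (\ref{QT}) and $R\le2$ give $1-Q_b\ge B^2/4$. So the buyers with $\kappa>1-\eps$ have mass at most $2\sqrt\eps$. In the limit, therefore, $\kappa<1$ almost everywhere. The type distributions left after round $n$ then have the same null sets as $\mu$ and $\sigma$. As $W>0$, we obtain $\Omega_{r+1}\ge\Omega_{n+1}>0$. Thus, in each round $r$,
\begin{align}\label{gains}
M_r>m_r\quad\text{for a positive measure of pairs of traders present.}
\end{align}

\paragraph{Step 3: the quotes overlap.}
If $\lambda=0$, then $u_r(M_r)=v_r(m_r)=0$ almost everywhere by (\ref{limopt}), and (\ref{pair}) contradicts (\ref{gains}). So $\lambda>0$.

Suppose that $b_+\le p\le a_-$ for some $p$. Before the limit, (\ref{QT}) gives $J\le Q_b\le2A/\lambda$ and $1-Q_b\le2B/\lambda$. Hence, in the limit, $J=Q_b=0$ below $p$ and $Q_b=1$ above $p$. By (\ref{gains}) and symmetry, we may assume that a positive mass of buyers have $M_r>p$. Such a buyer bids at most $p$ and obtains at most $\kappa(M_r-p)<M_r-p$. A bid just above $p$ is worth almost $M_r-p$, which contradicts (\ref{limopt}). So $a_-<b_+$.

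\paragraph{Step 4: there are no ties.}
Before the limit, $Q_b-J\ge\lambda A/4$. Hence $Q_b(x-)>J(x-)$ in the limit, for every $x>a_-$. Repeat the proof of Lemma \ref{lem:ties}, using (\ref{limopt}) and with $\kappa$ in place of $Q_b(x)$. It shows that almost every active buyer has $\kappa=Q_b(x+)$. An atom of active bids would thus be an atom of the distribution of $\kappa$.

Before the limit, however, (\ref{diff}) gives ${\rm d}Q_b\ge\frac14\lambda A\,|{\rm d}B|$. Among the buyers who bid above a fixed $y>a_-$, the distribution of $\kappa$ therefore has a density that stays bounded as $\delta\to0$. So the active quotes of the limit have no atoms.

\paragraph{Step 5: the limit is a BNE.}
By Step 4, $A$ and $B$ converge locally uniformly on $(a_-,b_+)$, and $A(a_-)=0$. Since also $R\ge\lambda$, we can pass to the limit in (\ref{Q}) on that interval. There, the limit functions $Q_a$ and $Q_b$ are the true trading probabilities for the limiting quotes, multiplied by the common factor $\lambda\E\tau$. Both pairs add up to one, by Lemma \ref{lem:round}.2, so this factor is $1$.

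The limit function $Q_b$ and the true one are both monotone, and tend to $0$ at $a_-$ and to $1$ at $b_+$. They therefore agree everywhere and are continuous, so $\kappa=Q_b(x)$. The limit function $\pi_b$ is the true payoff on $[0,b_+]$. By (\ref{pi}), no higher bid is better than $b_+$. Now (\ref{limopt}) says that almost every bid is optimal. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Du, S. and H. Zhu (2013). Dynamic ex post equilibrium, welfare, and optimal trading frequency in double auctions. Working paper.
\item Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Natl. Acad. Sci. USA} 38, 121--126.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3, 170--174.
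\item Gode, D. K. and S. Sunder (1993). Allocative efficiency of markets with zero-intelligence traders. \emph{Journal of Political Economy} 101, 119--137.
\item Jackson, M. O. and J. M. Swinkels (2005). Existence of equilibrium in single and double private value auctions. \emph{Econometrica} 73, 93--139.
\item Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item LiCalzi, M., L. Milone and P. Pellizzari (2008). Allocative efficiency and traders' protection under zero intelligence behavior. Working Paper 168/2008, Department of Applied Mathematics, University of Venice.
\item Ruijgrok, M. (2012). A single-item continuous double auction game. arXiv:1210.5541.
\item Satterthwaite, M. and A. Shneyerov (2007). Dynamic matching, two-sided incomplete information, and participation costs: existence and convergence to perfect competition. \emph{Econometrica} 75, 155--200.
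\item Satterthwaite, M. and A. Shneyerov (2008). Convergence to perfect competition of a dynamic matching and bargaining market with two-sided incomplete information and exogenous exit rate. \emph{Games and Economic Behavior} 63, 435--467.
\item Shneyerov, A. and A. C. L. Wong (2010). The rate of convergence to perfect competition of matching and bargaining mechanisms. \emph{Journal of Economic Theory} 145, 1164--1187.
\item Smith, V. L. (1962). An experimental study of competitive market behavior. \emph{Journal of Political Economy} 70, 111--137.
\item Syrgkanis, V. and \'E. Tardos (2013). Composable and efficient mechanisms. \emph{Proc. 45th ACM Symposium on Theory of Computing}, 211--220.
\item Wilson, R. (1987). On equilibria of bid-ask markets. In G. Feiwel (ed.), \emph{Arrow and the Ascent of Modern Economic Theory}. Macmillan.
\end{list}

\end{document}
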